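# Sharp Bounds on the Number of Generalized Benders Cuts for MINLPs with Fixed Linear Recourse and a Conic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many cuts generalized Benders decomposition needs, in the worst case, to reach accuracy $\varepsilon$ on a class of mixed-integer nonlinear programs (MINLPs) with a conic constraint. We assume that the continuous variables enter linearly, with coefficients independent of the discrete variables. Every subproblem is strictly feasible, only its conic constraint binds, and multipliers and optimal slacks are bounded by one with respect to an order-unit norm. In this class, compactness of the discrete set can be dropped from the convergence theorem of Wei and Ali exactly when the constraint space has finite dimension $m$. For every pointed cone, the longest run at a small fixed accuracy has $2^{\Theta(m)}$ cuts. For every fixed semialgebraic or, more generally, definable cone, the worst case is $\Theta(\varepsilon^{-\kappa/2})$, where $\kappa$ is the dimension of the family of faces of the dual cone. No other choice of multipliers improves this order. For $r\times r$ semidefinite constraints, $\kappa=\lfloor r^2/4\rfloor$.

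**Key words.** *Generalized Benders decomposition; MINLP; Iteration complexity; Faces of convex cones; Semidefinite programming*

**AMS subject classifications.** *90C11, 90C22, 90C25, 52A23, 52A27*

## 1. Introduction

Many design and planning models combine discrete decisions with continuous ones that must satisfy a conic constraint. Wei and Ali [21] studied such models in the form
$$
{\rm(VOP)}\quad\left\{\begin{array}{ll}\mathop{\rm minimize}\limits_{x,\,y}& f(x,y)\\ \text{subject to}& g(x,y)\preceq_K0,\\ & x\in X,\ y\in Y,\end{array}\right.
$$
where $K$ is a closed convex cone with nonempty interior in a Banach space $Z$, and the problem is convex in $x$ for each $y$.

The method of Benders [2] fixes $y$, solves the remaining problem, and turns its multiplier into a cut for a master problem in $y$. For linear programming subproblems with fixed recourse, finitely many cuts suffice, whatever $Y$ and the accuracy may be. Geoffrion [8] extended the method to convex subproblems. Wei and Ali extended it to (VOP), and their Theorem 4.4 asserts finite termination for every $\varepsilon>0$ when $X$ and $Y$ are compact, the data are continuous, and the multipliers are locally bounded. It gives no bound on the number of cuts.

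The quantitative results known to us depend only on dimensions. Packing arguments bound the length of cutting-plane methods [11, Proposition 1], and convexity halves the exponent in polyhedral approximation [3, 6]. Lower bounds built from Euclidean balls appear in [10, 22]. Finite convergence of conic outer approximation is proved in [4] for bounded integer variables. These results do not explain how the cost of passing from the orthant to a general cone depends on that cone.

We answer this question for fixed linear recourse, the form of standard mixed-integer conic programs. Under assumption (L) of Section 4, and with the order-unit norm on $Z$, we prove the following.

1. If $\dim Z=\infty$, there is a problem with bounded $Y$ on which no run terminates for $\varepsilon<1/2$. If $\dim Z=m<\infty$, every run has at most $C^m\varepsilon^{-(m-2)/2}$ cuts. Every such cone admits a run with exponentially many cuts at an absolute accuracy. For norm cones, this lower bound holds for all choices of multipliers (Theorem 4.3).
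2. For a definable cone, the worst case is $\Theta(\varepsilon^{-\kappa/2})$, where $\kappa$ is the dimension of the family of faces of the dual cone. With $n$ continuous variables and extreme multipliers, exactly the faces of dimension at most $n$ count (Theorem 4.4).
3. For semidefinite cones, the upper and lower bounds match uniformly in the matrix size, up to an absolute factor in $\varepsilon$ (Theorem 4.5).

Several ingredients come from earlier work. The general upper bound is a short deduction from a covering theorem of Arya, da Fonseca and Mount [1]. Counting faces through Euclidean sections goes back to Figiel, Lindenstrauss and Milman [7]. The use of farthest points for lower bounds is due to Schneider and Wieacker [19], and the dimension count for extreme multipliers is that of Pataki [15]. Semialgebraic dimension and Grassmannians also enter the work of Li and Shu [12] on semidefinite descriptions of the ball.

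Section 2 collects notation and quoted results. Section 3 proves the geometric estimates. Section 4 applies them to the algorithm and shows why the restrictions are needed. Section 5 concludes.

## 2. Preliminaries

Fix $e\in{\rm int}(K)$. We assume throughout that $\dim Z\ge2$ and that $Z$ carries the order-unit norm
$$\|z\|=\inf\{t>0:-te\preceq_Kz\preceq_Kte\}.$$
This is an equivalent renorming whenever $K$ is normal. In finite dimension, normality means that $K$ contains no line. Let $K^+$ be the dual cone, and put
$$H:=\{u\in Z^*:\langle u,e\rangle=1\},\qquad B:=H\cap K^+.$$
Then $B$ is weak$^*$ compact, $\|z\|=\max_{u\in B}|\langle u,z\rangle|$, and $\|u\|=\langle u,e\rangle$ for $u\in K^+$. For a norm cone $\{(t,z):\|z\|\le t\}$ with $e=(1,0)$, the base $B$ is centrally symmetric.

Suppose that $m=\dim Z<\infty$. Then $B$ is a convex body in $H$, and its centroid $\bar u$ lies in ${\rm int}(K^+)$. The elements of $K$ are the affine functions on $H$ that are nonnegative on $B$. We identify $Z$ and $Z^*$ with $\mathbb R^m$. We write $|\cdot|$ for Euclidean norms and $D_k$ for the Euclidean unit ball of $\mathbb R^k$.

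A set is *definable* if it belongs to a fixed o-minimal expansion of the real field. Semialgebraic, exponential and power cones are examples. We use definable choice, cell decomposition, and the invariance of dimension under closure and definable injections [5]. A definable set of dimension $p$ has positive $p$-dimensional Hausdorff measure.

A face $G$ of $K^+$ equals $K^+\cap{\rm span}\,G$, so it is determined by the orthogonal projection $\Pi_G$ onto its span. Set
$$\mathcal F_n:=\{\Pi_G: G\text{ is a face of }K^+,\ \dim G\le n\}.$$
The smallest face containing $u$ spans $\{w:u\pm tw\in K^+\text{ for some }t>0\}$. Hence $\mathcal F_n$ is definable when $K$ is, and we put
$$\kappa_n:=\dim\mathcal F_n,\qquad\kappa:=\kappa_m.$$
The number $\kappa$ is additive over products of cones. Its values for the standard cones are as follows.

| Cone | $\kappa$ |
|---|---|
| polyhedral | $0$ |
| exponential | $1$ |
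| second-order, in $\mathbb R^m$ | $m-2$ |
| semidefinite, $r\times r$ | $\lfloor r^2/4\rfloor$ |

In the last case the faces correspond to the subspaces of $\mathbb R^r$.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We quote four results.

**Lemma 2.1** [1, Theorem 1]. *Let $\Omega\subset\mathbb R^d$ be a convex body with centroid $0$, and let $0<\tau\le1$. Then $\Omega$ is covered by at most $C^d\tau^{-(d-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+\tau)\Omega$ after dilation by $2$ about its center.*

**Lemma 2.2.** (i) [18, 14] *If $\Omega\subset\mathbb R^d$ is a convex body with centroid $0$, then ${\rm vol}(\Omega-\Omega)\le4^d{\rm vol}(\Omega)$ and ${\rm vol}(\Omega\cap-\Omega)\ge2^{-d}{\rm vol}(\Omega)$.*

(ii) [13] *There is an absolute constant $\gamma_0$ with the following property. For each symmetric convex body $S\subset\mathbb R^d$, there are a subspace $E$ and a linear map $T:E\to\mathbb R^l$, with $l\ge d/2$, such that $D_l\subset T(S\cap E)\subset\gamma_0D_l$.*

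(iii) [17, Chapter 6] *If a symmetric convex body $S\subset\mathbb R^l$ contains $D_l$ and ${\rm vol}(S)\le\beta^l{\rm vol}(D_l)$, then $S\cap F\subset\gamma D_l$ for some subspace $F$ of dimension at least $l/2$. Here $\gamma$ depends only on $\beta$.*

**Lemma 2.3** (Yomdin–Gromov parametrization, [16, Theorem 2.3]). *A bounded definable set of dimension $p$ is the union of the images of finitely many $C^2$ maps on $(0,1)^p$ with bounded first and second derivatives.*

**Lemma 2.4** [20]. *For $0<\sigma\le1$, the orthogonal projections of rank $j$ in $\mathbb R^r$ are covered by at most $(C/\sigma)^{j(r-j)}$ sets of diameter at most $\sigma$ in the spectral norm.*

## 3. Complementary pairs for convex cones

This section studies the sequences of multipliers and slacks that the algorithm can produce. Throughout it, $m<\infty$ and $0<\varepsilon\le1$.

**Definition 3.1.** A pair $(u,s)\in K^+\times K$ is *complementary* if $\|u\|\le1$, $\|s\|\le1$ and $\langle u,s\rangle=0$. A sequence of complementary pairs $(u_k,s_k)$ is an *$\varepsilon$-chain* if $\langle u_i,s_k\rangle>\varepsilon$ whenever $i<k$.

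We first bound the length of a chain in an arbitrary cone.

**Proposition 3.1.** (i) *Let $p_1,\dots,p_N$ lie in a convex body $\Omega\subset\mathbb R^d$. Let $\ell_k:\Omega\to[0,1]$ be affine, with $\ell_k(p_k)=0$ and $\ell_k(p_i)>\varepsilon$ for $i<k$. Then $N\le C^d\varepsilon^{-(d-1)/2}$.*

(ii) *Every $\varepsilon$-chain has length at most $C^m\varepsilon^{-(m-2)/2}$.*

**Proof.** (i) Move the centroid to $0$ and apply Lemma 2.1 with $\tau=\varepsilon/2$. On $(1+\tau)\Omega$ we have $\ell_k\ge-\tau\ell_k(0)\ge-\tau$. Let $Q$ be a covering body containing $p_k$, and write $\ell_k(Q)=[\mu-\omega,\mu+\omega]$. Then $\mu-\omega\le0$ and $\mu-2\omega\ge-\tau$. Hence $\omega\le\tau$, and $\ell_k\le2\omega\le\varepsilon$ on $Q$. So $Q$ contains no earlier point, and each body contains at most one point.

(ii) All multipliers except possibly the last are nonzero. Apply (i) to $B$, the points $u_k/\|u_k\|$ and the functions $s_k$. $\Box$

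The next proposition shows that no cone avoids exponential growth in $m$. When $B$ is not symmetric, extending a functional from a section of $B$ may produce a slack of large norm. We prevent this by working with a section of $B-\frac12B$.

**Proposition 3.2.** *There are absolute constants $c,\varepsilon_0,t_0>0$ with the following properties.*

(i) *There are at least $c2^{cm}$ complementary pairs $(u_y,s_y)$ with $u_y\in B$ and $\langle u_{y'},s_y\rangle\ge\varepsilon_0$ for all $y'\ne y$.*

(ii) *If $B$ is centrally symmetric, the $u_y$ can be chosen in an affine subspace $W\subset H$ such that each $u\in W\cap K^+$ satisfies $\langle u,s_y\rangle\le\varepsilon_0$ for at most $t_0$ indices $y$.*

**Proof.** Put $d=m-1$, $\Omega=B-\bar u$, $\Omega_0=\Omega\cap-\Omega$ and $\Omega_1=\Omega-\Omega$. By Lemma 2.2(i) and a maximal packing, $\Omega_1$ is covered by at most
$${\rm vol}(\tfrac32\Omega_1)/{\rm vol}(\tfrac12\Omega_0)\le24^d$$
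translates of $\Omega_0$. Apply Lemma 2.2(ii) to $\Omega_0$, obtaining $T:E_0\to\mathbb R^l$. Each translate of $\Omega_0$ meets $E_0$ inside a translate of $2\Omega_0\cap E_0$. Thus $T(\Omega_1\cap E_0)$ contains $D_l$ and has volume at most $24^d(2\gamma_0)^l{\rm vol}(D_l)$.

Since $d\le2l$, Lemma 2.2(iii) applies to this body with an absolute $\beta$. Identify the resulting subspace $F$ with $\mathbb R^k$, where $k\ge d/4$, and put $E=T^{-1}(F)$. For an absolute constant $\gamma\ge1$,
$$D_k\subset T(\Omega\cap E)\subset T(\Omega_1\cap E)\subset\gamma D_k.\tag{3.1}$$

Let $\Lambda=\Omega-\frac12\Omega$, so that $\Omega\subset\Lambda\subset\Omega_1$. Choose independent uniform unit vectors $\theta_1,\dots,\theta_N$ in $\mathbb R^k$. Let $w_y$ maximize $\langle\theta_y,Tw\rangle$ over $\Lambda\cap E$, with value $\mu_y\le\gamma$. Almost surely, $Tw_y$ is determined by $\theta_y$. We require
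$$\langle\theta_y,Tw_{y'}\rangle\le\frac14,\qquad\langle\theta_y,\theta_{y'}\rangle\le\frac1{8\gamma^2}\qquad(y\ne y').\tag{3.2}$$
A spherical cap at height $t$ has measure at most $\exp(-kt^2/2)$. Each inequality in (3.2) therefore fails with probability at most $\exp(-k/(128\gamma^4))$. By the union bound, (3.2) can be achieved with $N=\lceil\frac12\exp(k/(256\gamma^4))\rceil$.

(i) By the Hahn–Banach theorem, $\langle\theta_y,T\,\cdot\,\rangle$ extends from $E$ to a linear functional $\ell_y$ with $\max_\Lambda\ell_y=\mu_y$. Write $w_y=p_y-\frac12q_y$ with $p_y,q_y\in\Omega$. Since $w_y$ maximizes $\ell_y$ over $\Lambda$, the point $p_y$ maximizes it over $\Omega$. Put $\alpha_y=\ell_y(p_y)$. By (3.1) and the identity $\mu_y=\alpha_y-\frac12\min_\Omega\ell_y$,
$$\alpha_y\ge1,\qquad\alpha_y-\min_\Omega\ell_y=2\mu_y-\alpha_y\le2\gamma.$$
For $y'\ne y$, (3.2) gives
$$\ell_y(p_{y'})=\ell_y(w_{y'})+\tfrac12\ell_y(q_{y'})\le\tfrac14+\tfrac12\alpha_y\le\alpha_y-\tfrac14.$$
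Put $u_y=\bar u+p_y$, and define $s_y$ by $\langle\bar u+p,s_y\rangle=(\alpha_y-\ell_y(p))/(2\gamma)$. This function takes values in $[0,1]$ on $B$, and (i) holds with $\varepsilon_0=1/(8\gamma)$.

(ii) Now $\Lambda=\frac32\Omega$, so we may take $p_y=-q_y=\frac23w_y\in E$. Put $W=\bar u+E$. Suppose that $\bar u+p\in W\cap K^+$ satisfies $\langle\bar u+p,s_y\rangle\le\varepsilon_0$ for $t$ indices. For each of them, $\langle\theta_y,Tp\rangle\ge\alpha_y-\frac14\ge\frac12$. Summing and using (3.1) and (3.2), we get
$$\frac t2\le\gamma\Big(t+\frac{t^2}{8\gamma^2}\Big)^{1/2}.$$
Hence $t\le t_0:=8\gamma^2$. $\Box$

For the rest of this section $K$ is definable, and implied constants depend only on $K$ and $e$. By definable choice, there are definable functions $w(G)\in G$ and $\varrho(G)>0$ of the face $G$ such that
$$\{w\in{\rm span}\,G:|w-w(G)|<\varrho(G)\}\subset{\rm ri}(G).\tag{3.3}$$
We take $w(G)\in H$ when $G\ne\{0\}$. Partition $\mathcal F_n$ into finitely many cells on which $\dim G$ is constant and $w$ and $\varrho$ are continuous.

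Within a cell, a change of face affects complementarity only to second order. This gives the following estimate.

**Proposition 3.3.** *An $\varepsilon$-chain whose multipliers lie in faces of dimension at most $n$ has length $O(\varepsilon^{-\kappa_n/2})$.*

**Proof.** Apply Lemma 2.3 to each cell. Let $\Pi(t)$, $t\in(0,1)^p$, be one of the resulting maps, and let $G(t)$ be the corresponding face. Here $p\le\kappa_n$. Fix $t$ and $s\in K\cap G(t)^\perp$.

Let $w$ lie in the ball (3.3) for $G(t)$. By continuity, $\Pi(t')w$ lies in the ball (3.3) for $G(t')$ when $t'$ is near $t$. So $t'\mapsto\langle\Pi(t')w,s\rangle$ is nonnegative near $t$ and vanishes at $t$. Its derivative at $t$ is therefore zero. By linearity,
$$\langle D\Pi(t)[\tau]\,w,s\rangle=0\qquad\text{for all }w\in{\rm span}\,G(t),\ \tau\in\mathbb R^p.\tag{3.4}$$

Now let $u\in G(t+\tau)$, and suppose that $\|u\|,\|s\|\le1$. We have $u=\Pi(t+\tau)u$ and $\langle\Pi(t)u,s\rangle=0$. Also $|u-\Pi(t)u|=O(|\tau|)$. Taylor's formula and (3.4) give
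$$\langle u,s\rangle=\big\langle D\Pi(t)[\tau]\,(u-\Pi(t)u),s\big\rangle+O(|\tau|^2)=O(|\tau|^2).\tag{3.5}$$

Divide each parameter domain into $O(\varepsilon^{-p/2})$ cubes, so small that (3.5) is at most $\varepsilon$ within each cube. Assign to $(u_k,s_k)$ a map and a parameter representing the smallest face $G_k$ that contains $u_k$. Since $K^+\cap s_k^\perp$ is a face containing $u_k$, we have $s_k\perp G_k$. By (3.5), no two members of the chain are assigned to the same cube. $\Box$

A single section of $B$ attains this exponent.

**Proposition 3.4.** *For each $n\ge1$ there are an affine subspace $W\subset H$ with $\dim W\ge m-n$ and a constant $c_K>0$ with the following property. For each $\varepsilon$ there are at least $c_K\varepsilon^{-\kappa_n/2}$ complementary pairs $(u_y,s_y)$ such that*

(i) *$u_y$ is the unique zero of $s_y$ in $U:=W\cap K^+$;*

(ii) *no $u\in U$ satisfies $\langle u,s_y\rangle\le\varepsilon$ for two different indices $y$.*

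**Proof.** Put $p=\kappa_n$. We first find $W\ni\bar u$ such that the extreme points of $U$ form a set of dimension at least $p$. If $p=0$, take $W=H$.

Otherwise, take a face $G_0$ in a cell of dimension $p$. Its dimension $j$ satisfies $1\le j\le\min\{n,m-1\}$. Put $w_0=w(G_0)$. As $G_0$ is a proper face, $\bar u-w_0\notin{\rm span}\,G_0$. We can therefore choose a complement $E$ of ${\rm span}\,G_0$ in $\mathbb R^m$ with $\bar u-w_0\in E\subset e^\perp$. Put $W=w_0+E$.

For $G$ near $G_0$ in the cell, ${\rm span}\,G$ meets $W$ in a single point, which tends to $w_0$ as $G\to G_0$. By (3.3), this point lies in ${\rm ri}(G)$. It is an extreme point of $U$, because $G\cap W$ is a face of $U$. Different faces have disjoint relative interiors, so we obtain a definable injection of a $p$-dimensional set into the extreme points of $U$.

Let $\Phi_R$ be the set of points of $U$ that are farthest from some $o\in W$ with $|o|\le R$. The set $\Phi=\bigcup_{R>0}\Phi_R$ is definable. As $t\to\infty$, points farthest from $\bar u-t\theta$ asymptotically maximize $\langle\theta,\cdot\rangle$ over $U$, for any direction $\theta$ of $W$. Hence $U$ is the convex hull of $\overline\Phi$, and $\overline\Phi$ contains all extreme points. It follows that $\dim\Phi\ge p$.

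Consequently some $\Phi_R$ has positive $p$-dimensional Hausdorff measure. Fix this $R$. For every $\sigma>0$, a maximal subset of $\Phi_R$ with mutual distances greater than $\sigma$ has at least a constant times $\sigma^{-p}$ points.

Let $u_y\in\Phi_R$ be farthest from $o$, where $|o|\le R$. Expanding $|u-o|^2\le|u_y-o|^2$ gives
$$\ell_y(u):=2\langle u_y-o,u_y-u\rangle\ge|u-u_y|^2\qquad(u\in U).$$
The affine function $\ell_y$ on $W$ defines a linear functional on ${\rm span}\,W$ that is nonnegative on $K^+\cap{\rm span}\,W$. Since $\bar u\in W\cap{\rm int}(K^+)$, Krein's extension theorem extends it to an element $s'_y\in K$. The values $\langle\bar u,s_y'\rangle=\ell_y(\bar u)$ are bounded, so $\|s'_y\|\le M$ for a constant $M$.

Put $s_y=s'_y/M$. Then $\langle u_y,s_y\rangle=0$ and $\langle u,s_y\rangle\ge|u-u_y|^2/M$ on $U$. Taking $\sigma=2\sqrt{M\varepsilon}$ proves (i) and (ii). $\Box$

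## 4. Complexity of generalized Benders decomposition for MINLPs with conic constraint

Let $P(y)$ be problem (VOP) with $y$ fixed, let $v(y)$ be its value, and put
$$L(y,u):=\inf_{x\in X}\{f(x,y)+\langle u,g(x,y)\rangle\}.$$
The optimal multipliers of $P(y)$ are the $u\in K^+$ with $L(y,u)=v(y)$. Our main results use the following assumption.

(L) *$X\subset\mathbb R^n$ is compact and convex, and*
$$f(x,y)=\langle a,x\rangle+h(y),\qquad g(x,y)=Ax+b(y).$$
*Each $P(y)$ satisfies the Slater condition and has an optimal solution $x_y\in{\rm int}(X)$. The slack $s_y:=-g(x_y,y)$ and all optimal multipliers have norm at most $1$.*

Other bounds $R_1$ and $R_2$ on slacks and multipliers only replace $\varepsilon$ by $\varepsilon/(R_1R_2)$. The set $Y$ serves merely as an index set. If it is finite, identifying it with a set of unit vectors makes the data linear in binary variables.

When all subproblems are feasible, the algorithm of [21] takes the following form.

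**Algorithm 1.**

**Step 1.** Choose $y_1\in Y$ and an optimal multiplier $u_1$ of $P(y_1)$. Set $k:=1$.

**Step 2.** Find $y_{k+1}\in Y$ minimizing $\max_{i\le k}L(y,u_i)$, with value $\eta_{k+1}$. Stop if $\min_{i\le k}v(y_i)\le\eta_{k+1}+\varepsilon$.

**Step 3.** Stop if $v(y_{k+1})\le\eta_{k+1}+\varepsilon$. Otherwise choose an optimal multiplier $u_{k+1}$ of $P(y_{k+1})$, increase $k$ by one, and return to Step 2.

The *length* of a run is the number of multipliers chosen. A multiplier is *extreme* if it is an extreme point of the set of optimal multipliers. An *$\varepsilon$-certificate* is a finite set $\Sigma\subset K^+$ with
$$\inf_{y\in Y}\max_{u\in\Sigma}L(y,u)\ge\inf_{y\in Y}v(y)-\varepsilon.$$
The multipliers of a terminating run form an $\varepsilon$-certificate. A lower bound for certificates thus applies to every rule for selecting trial points and multipliers, including rules that use nonoptimal multipliers.

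The first proposition connects runs with chains. Put $U:=\{u\in K^+:A^*u+a=0\}$.

**Proposition 4.1.** *Assume* (L). *Every optimal multiplier lies in $U$, and*
$$L(y,u)=v(y)-\langle u,s_y\rangle\qquad(u\in U).\tag{4.1}$$
*The pairs $(u_k,s_{y_k})$ of a run form an $\varepsilon$-chain. If $m<\infty$, each extreme multiplier lies in a face of $K^+$ of dimension at most $n$.*

**Proof.** If $u$ is optimal for $P(y)$, then $v(y)=L(y,u)\le v(y)-\langle u,s_y\rangle\le v(y)$. Hence $\langle u,s_y\rangle=0$, and the affine Lagrangian is minimized at the interior point $x_y$. This forces $u\in U$. For $u\in U$ the Lagrangian is constant in $x$, and evaluating it at $x_y$ gives (4.1).

If $u_k$ is chosen and $i<k$, then $L(y_k,u_i)\le\eta_k<v(y_k)-\varepsilon$. By (4.1), this is the chain condition.

Finally, suppose that the smallest face $G$ containing an optimal multiplier $u$ has dimension greater than $n$. Some nonzero $w\in{\rm span}\,G$ satisfies $A^*w=0$. Since $s_y\perp G$, both $u\pm tw$ are optimal for small $t$, so $u$ is not extreme. $\Box$

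In the other direction, complementary pairs give problems. Let $m<\infty$, let $W\subset H$ be an affine subspace, and let $(u_y,s_y)_{y\in Y}$ be complementary pairs with $u_y\in W$. Write $W=\{u:A^*u+a=0\}$ using $n=m-\dim W$ equations, the first of which is $1-\langle u,e\rangle=0$. Let $X$ be the unit ball, and consider
$$f(x,y)=\langle a,x\rangle,\qquad g(x,y)=Ax-s_y.\tag{4.2}$$
The first unit vector is a Slater point. The point $x_y=0$ is feasible, and it is optimal because $L(y,u_y)=0$. Thus (L) holds, with $v\equiv0$ and $U=W\cap K^+$.

The next proposition disposes of cuts from outside $U$.

**Proposition 4.2.** *Assume* (L), *with $m<\infty$, $Y$ finite and $v\equiv0$. Suppose that each $u\in U$ satisfies $\langle u,s_y\rangle\le\varepsilon$ for at most $t$ indices $y$. If $X$ is replaced by a sufficiently large ball, then* (L) *still holds, and every $\varepsilon$-certificate has at least $|Y|/t$ elements.*

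**Proof.** By convexity, the interior solution $x_y$ stays optimal when $X$ is enlarged. By Proposition 4.1, the optimal multipliers do not change. For the ball of radius $R$ about $0$,
$$L(y,u)=h(y)+\langle u,b(y)\rangle-R\,|A^*u+a|.$$
The sets $S_R(y)=\{u\in K^+:L(y,u)\ge-\varepsilon\}$ are compact by the Slater condition. As $R\to\infty$, they decrease to $\{u\in U:\langle u,s_y\rangle\le\varepsilon\}$. No point lies in more than $t$ of these limit sets. By compactness and the finiteness of $Y$, the same holds for the sets $S_R(y)$ when $R$ is large. A certificate must meet every $S_R(y)$. $\Box$

We can now decide when compactness of $Y$ is dispensable, and at what cost.

**Theorem 4.3.** *For problems satisfying* (L), *the following statements hold.*

(i) *If $\dim Z=\infty$, there is a problem with $n=1$ and bounded $Y$ that has no $\varepsilon$-certificate for any $\varepsilon<1/2$. It has infinite runs in which every master problem is solvable.*

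(ii) *If $\dim Z=m<\infty$ and $\varepsilon\le1$, every run has length at most $C^m\varepsilon^{-(m-2)/2}$.*

(iii) *If $\dim Z=m<\infty$ and $\varepsilon<\varepsilon_0$, some problem with $n=1$ and finite $Y$ has a run of length at least $c2^{cm}$.*

(iv) *If, in addition to the conditions of* (iii), *$B$ is centrally symmetric, there is a problem with $n\le m$ and finite $Y$ in which every $\varepsilon$-certificate has at least $c2^{cm}$ elements.*

**Proof.** (i) Fix $u_1\in B$. Take $X=[-1,1]$, $f(x,y)=x$, $g(x,y)=-xe-y$, and
$$Y=\{0\}\cup\Big\{\tfrac12(e-z):\ \|z\|=\max_{u\in B}\langle u,z\rangle=1,\ \langle u_1,z\rangle=0\Big\}.$$
Each $y\in Y$ satisfies $0\preceq_Ky\preceq_Ke$ and vanishes at some point of $B$. Hence (L) holds with $x_y=0$ and $v\equiv0$.

Given a finite $\Sigma\subset K^+$, choose a unit vector $z$ annihilated by $\Sigma\cup\{u_1\}$. After a change of sign if necessary, $y=\frac12(e-z)$ belongs to $Y$. For every $u\in\Sigma$,
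$$L(y,u)=-\tfrac12\|u\|-\big|1-\|u\|\big|\le-\tfrac12.$$
So $\Sigma$ is not a certificate. Moreover $L(\cdot,u_1)\ge-\frac12$ on $Y$. If a run starts with $y_1=0$ and $u_1$, every master problem therefore attains the value $-\frac12$.

(ii) Combine Propositions 4.1 and 3.1.

(iii) Use (4.2) with $W=H$ and the pairs of Proposition 3.2(i), and choose the multiplier $u_y$ at $y$. By (4.1), the master value is at most $-\varepsilon_0$ until every $u_y$ has been chosen.

(iv) Use (4.2) with the subspace of Proposition 3.2(ii), and apply Proposition 4.2. $\Box$

The exponential order in (iii) cannot be raised for all cones. For $K=\mathbb R^m_+$, the multipliers of a chain have distinct supports, so a run has length at most $2^m$.

For a fixed definable cone, the dependence on $\varepsilon$ can be determined exactly.

**Theorem 4.4.** *Let $m<\infty$, let $K$ be definable, and let $0<\varepsilon\le1$. For problems satisfying* (L), *the following statements hold, with constants depending only on $K$ and $e$.*

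(i) *Every run has length $O(\varepsilon^{-\kappa/2})$. With at most $n$ continuous variables and extreme multipliers, the length is $O(\varepsilon^{-\kappa_n/2})$.*

(ii) *For each $n\ge1$ there is a problem with at most $n$ continuous variables, finite $Y$ and unique optimal multipliers, in which every $\varepsilon$-certificate has at least $c_K\varepsilon^{-\kappa_n/2}$ elements. For $n=m$ the exponent is $\kappa/2$.*

(iii) *If arbitrary optimal multipliers are allowed, a run of length at least $c_K\varepsilon^{-\kappa/2}$ occurs already with one continuous variable.*

**Proof.** Statement (i) follows from Propositions 4.1 and 3.3. For (ii), insert the pairs and the subspace of Proposition 3.4 into (4.2), and apply Proposition 4.2 with $t=1$.

For (iii), take the pairs of Proposition 3.4 for $n=m$, but use $W=H$ in (4.2). Choose the multiplier $u_y$ at $y$. Since $\langle u_{y'},s_y\rangle>\varepsilon$ for $y'\neq y$, the run cannot stop before all of them have been chosen. $\Box$

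For semidefinite constraints, the dependence of the constants on the cone can also be determined. Let $Z$ be the space of symmetric $r\times r$ matrices, $K$ the semidefinite cone, and $e=I$. Slacks are then measured in the spectral norm and multipliers by their trace.

**Theorem 4.5.** *Let $\rho$ be an integer with $1\le\rho\le r/2$. Put $q=\rho(r-\rho)$, and let $0<\varepsilon\le1$. For problems satisfying* (L), *the following statements hold.*

(i) *If $\rho=\lfloor r/2\rfloor$, every run has length at most $(C/\varepsilon)^{q/2}$. For smaller $\rho$, this bound holds when $n<(\rho+1)(\rho+2)/2$ and the multipliers are extreme.*

(ii) *There is a problem with $n=\rho(\rho+1)/2$, finite $Y$ and unique optimal multipliers, in which every $\varepsilon$-certificate has at least $(c/\varepsilon)^{q/2}$ elements.*

**Proof.** (i) Write $s_k=s_{y_k}$, and let $Q_k$ be the projection onto the range of $u_k$. Complementarity gives $Q_ks_k=0$. For $i<k$,
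$$\varepsilon<\langle u_i,s_k\rangle\le\|Q_is_kQ_i\|=\|(Q_i-Q_k)s_k(Q_i-Q_k)\|\le\|Q_i-Q_k\|^2.$$
The smallest face containing a matrix of rank $j$ has dimension $j(j+1)/2$. Under either hypothesis, every rank $j$ that occurs therefore satisfies $j(r-j)\le q$; in the second case this uses Proposition 4.1. Lemma 2.4 bounds the length by $(r+1)(C/\sqrt\varepsilon)^q$, and $r+1\le3^q$.

(ii) Let $x$ range over symmetric $\rho\times\rho$ matrices in a large ball. Let $y$ be an $(r-\rho)\times\rho$ matrix with spectral norm $\|y\|\le1$. Writing $|\cdot|$ for the Frobenius norm, put
$$f(x,y)=\frac{{\rm tr}\,x-|y|^2}{4\rho},\qquad g(x,y)=-\frac12\begin{pmatrix}x&y^\top\\ y&I\end{pmatrix}.$$
Feasibility means $x\succeq y^\top y$. Hence the Slater condition holds, $x_y=y^\top y$, $v\equiv0$, and $\|s_y\|=\frac12(1+\|y\|^2)\le1$. The elements of $U$ are
$$u=\frac1{2\rho}\begin{pmatrix}I&-V^\top\\-V&VV^\top+S\end{pmatrix},\quad S\succeq0,\qquad\text{and}\qquad\langle u,s_y\rangle=\frac{|y-V|^2+{\rm tr}\,S}{4\rho}.$$
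The only optimal multiplier has $V=y$ and $S=0$, and its trace is at most $1$.

Let $Y$ be a maximal subset of the spectral unit ball with mutual Frobenius distances greater than $4\sqrt{\rho\varepsilon}$. Proposition 4.2 applies with $t=1$, so it remains to estimate $|Y|$.

A standard Gaussian $(r-\rho)\times\rho$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le2\sqrt{r-\rho}$ and $\mathbb E|\Gamma|\ge\sqrt q/2$. Its direction $\theta=\Gamma/|\Gamma|$ is independent of $|\Gamma|$, so $\mathbb E\|\theta\|\le4/\sqrt\rho$. By Markov's inequality, the spectral unit ball contains at least half of the Frobenius ball of radius $\sqrt\rho/8$. The Frobenius balls of radius $4\sqrt{\rho\varepsilon}$ centered in $Y$ cover the spectral unit ball. Comparing volumes gives $|Y|\ge\frac12(32\sqrt\varepsilon)^{-q}$. $\Box$

The unfavourable multipliers of Theorem 4.4(iii) can be natural ones, as the following example shows.

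**Example 4.1.** Consider the largest-eigenvalue subproblem $f(x,y)=x$, $g(x,y)=y-(1+x)I$, $X=[-1,1]$. Let $y$ be a projection of rank $\rho=\lfloor r/2\rfloor$. The optimal multipliers are the semidefinite matrices of trace one supported on the range of $y$. Their analytic center is $y/\rho$, and
$$\langle y'/\rho,s_y\rangle=\frac{|y-y'|^2}{2\rho}.$$
Let $Y$ be a maximal set of such projections with mutual distances greater than $\sqrt{2\rho\varepsilon}$. For fixed $r$, analytic centers lead to $\Theta(\varepsilon^{-\lfloor r^2/4\rfloor/2})$ cuts. Rank-one multipliers lead to $O(\varepsilon^{-(r-1)/2})$ cuts, by Theorem 4.5(i). For $r=10$ the two exponents are $12.5$ and $4.5$.

Without linearity in $x$, the faces of the cone no longer determine the exponent.

**Proposition 4.6.** *Let $m<\infty$ and $0<\varepsilon\le1$. Let $f=f_0(x)+h(y)$ and $g=g_0(x)+b(y)$, with $X$ in any Banach space. Suppose that all subproblems are feasible and have optimal multipliers. Suppose also that $|f_0|$, $\|g_0\|$, $\|b\|$ and the norms of these multipliers are at most $1$. Then every run has length at most $C^m\varepsilon^{-m/2}$. For every $K$, the exponent $m/2$ is attained.*

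**Proof.** Put $\varphi(u)=\inf_{x\in X}\{f_0(x)+\langle u,g_0(x)\rangle\}$, and consider the convex body
$$\Omega=\{(u,t):u\in K^+,\ \|u\|\le1,\ -3\le t\le\varphi(u)\}\subset\mathbb R^{m+1}.$$
The affine function $v(y_k)-h(y_k)-\langle u,b(y_k)\rangle-t$ takes values in $[0,5]$ on $\Omega$. At $(u_i,\varphi(u_i))$ it equals $v(y_k)-L(y_k,u_i)$. The upper bound follows from Proposition 3.1(i).

For the lower bound, let $X=\delta D_m$, with $\delta$ small enough for the norm bounds. Put $f=\frac12(|x|^2-|y|^2)$ and $g=x+y$, where $y\in K^+$ and $|y|\le\delta/2$. Then $L(y,u)=-\frac12|u-y|^2$ for $|u|\le\delta$, and $x=-y$ is feasible with value $0$. So $v\equiv0$, and by concavity $u=y$ is the only optimal multiplier. If the points of $Y$ are more than $\sqrt{2\varepsilon}$ apart, every run has length $|Y|$. Such a set can have order $\varepsilon^{-m/2}$ points. $\Box$

**Remark 4.1.** The other restrictions also have a purpose.

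(a) The coefficients of $x$ must not depend on $y$. With the single inequality $x\le0$, $X=[-1,1]$, $f=-yx$ and $Y\subset[0,1]$, one has $L(y,u)=-|u-y|$. Thus order $1/\varepsilon$ cuts can be necessary for a polyhedral cone.

(b) Definability cannot be dropped from Theorem 4.4. Let $B$ be the convex hull of the points of the unit circle at angles $0$ and $1/\log k$, $k\ge2$. The cone has only countably many faces. All these points are farthest from the center of the circle. The last part of the proof of Proposition 3.4 then gives a lower bound of order $\varepsilon^{-1/2}/\log(1/\varepsilon)$.

(c) If some subproblems are infeasible, a rule for selecting feasibility cuts is needed, even under the hypotheses of [21, Theorem 4.4]. Take $X=\{0\}$, $K=\mathbb R^2_+$ and $Y=\{-1,1\}\cup\{1-1/k:k\ge1\}$. Put $f=0$ and $g=(-1,-1)$ at $y=-1$, and put $f=y-2$ and $g=(1,-y)$ elsewhere. Start at $y=-1$ with the feasibility multiplier $(0,1)$. At $y=1-1/k$, Step 3(b) of [21] permits a multiple of $(\tau,1)$ with $1-1/k<\tau<1-1/(k+1)$. This cut removes only points already visited, so the run never stops when $\varepsilon\le1$. A related difficulty with feasibility cuts is discussed in [9].

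## 5. Conclusions

Under assumption (L), the geometry of the cone decides how far the convergence theorem of [21] can be strengthened. A bound independent of $Y$ exists for all $\varepsilon>0$ exactly when $Z$ is finite dimensional. For every cone, the longest run at small accuracy is then at least exponential in the dimension. For definable cones, the sharp exponent of $1/\varepsilon$ is half the dimension of the family of faces, and the polyhedral case of Benders corresponds to $\kappa=0$. When the base of the dual cone is not symmetric, our exponential lower bound uses an unfavourable choice of multipliers. We do not know whether it holds for all choices at an absolute accuracy.

## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount, *Economical convex coverings and applications*, SIAM J. Comput., 53 (2024), 1002–1038.

[2] J. F. Benders, *Partitioning procedures for solving mixed-variables programming problems*, Numer. Math., 4 (1962), 238–252.

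[3] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975), 852–853.

[4] C. Coey, M. Lubin and J. P. Vielma, *Outer approximation with conic certificates for mixed-integer convex problems*, Math. Program. Comput., 12 (2020), 249–293.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), 227–236.

[7] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), 53–94.

[8] A. M. Geoffrion, *Generalized Benders decomposition*, J. Optim. Theory Appl., 10 (1972), 237–260.

[9] A. Grothey, S. Leyffer and K. I. M. McKinnon, *A note on feasibility in Benders decomposition*, technical report, University of Dundee, 1999.

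[10] H. Hijazi, P. Bonami and A. Ouorou, *An outer-inner approximation for separable mixed-integer nonlinear programs*, INFORMS J. Comput., 26 (2014), 31–44.

[11] G. Lan, *Complexity of stochastic dual dynamic programming*, arXiv:1912.07702.

[12] G. Li and K. Shu, *Bounds on the semidefinite programming complexity of the Euclidean ball*, arXiv:2609.21089.

[13] V. D. Milman, *Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space*, Proc. Amer. Math. Soc., 94 (1985), 445–449.

[14] V. D. Milman and A. Pajor, *Entropy and asymptotic geometry of non-symmetric convex bodies*, Adv. Math., 152 (2000), 314–335.

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), 339–358.

[16] J. Pila and A. J. Wilkie, *The rational points of a definable set*, Duke Math. J., 133 (2006), 591–616.

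[17] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[18] C. A. Rogers and G. C. Shephard, *The difference body of a convex body*, Arch. Math., 8 (1957), 220–233.

[19] R. Schneider and J. A. Wieacker, *Approximation of convex bodies by polytopes*, Bull. London Math. Soc., 13 (1981), 149–156.

[20] S. J. Szarek, *Metric entropy of homogeneous spaces*, Banach Center Publ., 43 (1998), 395–410.

[21] Z. Wei and M. M. Ali, *Generalized Benders decomposition for one class of MINLPs with vector conic constraint*, arXiv:1506.08091.

[22] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), 935–985.
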